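# A Dimension-Free Stability Condition for Online Feedback Optimization with Uncoordinated Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) steers a plant to an optimal steady state by running a gradient flow on its measurements. Bianchi and Dörfler showed that the loop is stable for every control gain if the strong convexity $\mu$ of the cost exceeds a loop gain $\ell$. We ask what happens when each of $N$ input channels has its own gain, which varies in time, has no upper bound, and may vanish for bounded periods. A max-type Lyapunov function over the channels can then require $\mu$ of order $\sqrt N\,\ell$. We prove that no dependence on $N$ is needed, for contracting plants, separable input costs, and an exact sensitivity that is constant or evaluated at the measured state. For first-order plants with a single time constant, $\mu>\ell$ remains sufficient and cannot be improved. The proof uses a Lyapunov function that is a sum of maxima. In general, $\mu$ of order $\ell\log(2\kappa)$ suffices, where $\kappa$ is the stiffness of the plant, and this order is optimal in the worst case.

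**Keywords:** online feedback optimization, timescale separation, asynchronous algorithms, Lyapunov methods

## 1. Introduction

Online Feedback Optimization (OFO) [1] places an optimization algorithm in closed loop with a physical plant. Measurements take the place of a steady-state model, so the plant can reach an optimal operating point despite unknown disturbances. The classical stability proofs ask the algorithm to be much slower than the plant [2].

Three recent works remove this timescale separation. Bianchi and Dörfler [3] prove stability for every control gain when the cost is sufficiently strongly convex, which regularization can enforce. In [4], they treat monotone plants using steady-state information only. Yousefi and Simpson-Porco [5] add an estimator built on a dynamic model. In all three, one gain is shared by all inputs.

In a network, however, the inputs belong to different devices, which may pause, run at different speeds, or retune their gains. The Lyapunov function of [3] is the maximum of a plant term and a controller term. It does not involve the gain, so it tolerates such changes as long as all devices make them together. This suggests a question: *how much more regularization is needed if they do not?*

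The theory of asynchronous iterations offers three approaches. The first uses contraction in a maximum norm, or diagonal dominance [6, 7], and has been applied to tracking and feedback problems in [8, 9]. In terms of Euclidean constants, it can cost a factor $\sqrt N$ for $N$ devices. The second bounds the asynchrony and takes small steps [7], as done for OFO in [10]; this brings back a restriction on the gains. The third selects the updates at random [11]. These works allow communication delays, which we do not consider. We know of no condition for a dynamic plant that is independent of $N$, needs no sign structure, and covers arbitrary uncoordinated gains.

*Contributions:* We give such conditions for contracting plants and separable, $\mu$-strongly convex input costs. The sensitivity must be exact, and either constant (as for linear plants) or evaluated at the measured state. The gains need only be positive on average. Let $\ell$ be the loop gain, so that the condition of [3] reads $\mu>\ell$.

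- For first-order plants with a single time constant, $\mu>\ell$ still ensures global exponential stability, and this threshold is exact. This is a special case of an explicit condition for nonlinear plants (Theorem 1).
- For every plant in our class, $\mu\ge 24\ell(7+\log_2\kappa)$ suffices, where $\kappa$ is the ratio of its Lipschitz constant to its contraction rate (Theorem 2). The logarithm is needed, even for linear plants and convex quadratic costs (Proposition 2).
- A maximum of one term per channel can require $\mu\ge\sqrt N\ell/2$, even for first-order plants (Proposition 1). We instead take one maximum inside each channel and add the results.

Section 2 states the problem and Section 3 proves the main results. Section 4 adds input constraints, for which we obtain asymptotic stability. Section 5 gives the examples showing sharpness, and Section 6 concludes.

### 1.1. Notation and preliminaries

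We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\nabla$ for gradients and Jacobians. For signals, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms, on $[0,\infty)$ unless stated otherwise. Differential relations hold almost everywhere. The next lemma is the standard comparison principle, followed by Young's convolution inequality.

**Lemma 1.** *Let $\xi$ be locally absolutely continuous, with $\xi^\top\dot\xi\le-a|\xi|^2+c|\xi|$ for locally integrable $a,c\ge0$. Then*

$$|\xi(t)|\le e^{-\int_0^ta}|\xi(0)|+\int_0^te^{-\int_\sigma^ta}c(\sigma)\,d\sigma .$$

*If $a>0$ is constant, then on any interval $[0,T]$,*

$$\|\xi\|_2\le\frac{|\xi(0)|}{\sqrt{2a}}+\frac{\|c\|_2}{a},\qquad\|\xi\|_\infty\le|\xi(0)|+\frac{\|c\|_2}{\sqrt{2a}}.$$

## 2. OFO and uncoordinated gains

Consider the plant

$$\dot x=f(x,u),\qquad y=g(x),\tag{1}$$

whose input $u=(u_1,\dots,u_N)$ consists of $N$ channels, each of arbitrary dimension.

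**Assumption 1.** The maps $f,g$ are continuously differentiable. There are $\lambda,\ell_f>0$ and $\kappa\ge1$ such that, everywhere,

$$\nabla_xf+\nabla_xf^\top\preceq-2\lambda I,\qquad|\nabla_xf|\le\kappa\lambda,\qquad|\nabla_uf|\le\ell_f .$$

We call $\kappa$ the *stiffness*. Every asymptotically stable linear plant satisfies Assumption 1 in suitable state coordinates. Under this assumption, $f(s(u),u)=0$ defines a unique, continuously differentiable steady-state map $s$, with $|\nabla s|\le\ell_f/\lambda$. With $h=g\circ s$, the goal is to reach a solution of

$$\min_u\ \tilde\Phi(u):=\sum_{i=1}^N\rho_i(u_i)+\Psi(u),\qquad\Psi:=\psi\circ h.\tag{2}$$

Here $\rho_i$ is the input cost of channel $i$, including any regularization, and $\psi$ is the output cost. The controller is

$$\dot u_i=-\alpha_i(t)\,q_i,\qquad q_i:=\nabla\rho_i(u_i)+v_i(x),\tag{3}$$

where $v=(v_1,\dots,v_N)$ is the measurement-based substitute for $\nabla\Psi$.

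**Assumption 2.** Each $\rho_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\psi$ is continuously differentiable. The map $v$ is $\ell_v$-Lipschitz, and $v(s(u))=\nabla\Psi(u)$ for all $u$.

If $h$ is affine, as for a linear plant with an unknown constant disturbance, we take $v=\nabla h^\top\nabla\psi(y)$. Then (3) is the controller of [3] with one gain per channel. If $h$ is nonlinear, we require the sensitivity to be evaluated at the measured operating point, whereas [3] evaluates it at the command $u$. The cost $\psi$ need not be convex.

**Assumption 3.** The gains $\alpha_i$ are nonnegative and locally integrable. For some $\underline\alpha>0$ and $T_0\ge0$, they satisfy $\int_\sigma^t\alpha_i\ge\underline\alpha(t-\sigma-T_0)$ for all $i$ and all $t\ge\sigma\ge0$.

A channel may therefore hold its input and then update it arbitrarily fast. Our stability conditions will not involve $\underline\alpha$ or $T_0$. By the Lipschitz bounds, (1), (3) has unique solutions on $[0,\infty)$.

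Define the loop gain

$$\ell:=\ell_v\ell_f/\lambda .$$

It is a Lipschitz constant for $\nabla\Psi$. Hence, if $\mu>\ell$, problem (2) is strongly convex, with a unique solution $u^\star$. We write $x^\star=s(u^\star)$, $\omega=(x,u)$ and $\omega^\star=(x^\star,u^\star)$. For linear plants, $\mu>\ell$ is the condition of [3, Cor. 2] with the plant Lyapunov function $|x-s(u)|^2$.

We call the closed loop *uniformly exponentially stable* if

$$|\omega(t)-\omega^\star|\le Ce^{-ct}|\omega(0)-\omega^\star|$$

for all initial states and all gains satisfying Assumption 3. Here $C,c>0$, like all constants below, may depend on the numerical parameters in the hypotheses, but not on $N$ or any other dimension.

## 3. Stability without coordination

### 3.1. Main idea

Two special cases are easy when $\mu>\ell$. If all gains are equal, a weighted maximum of $|x-x^\star|^2$ and $|u-u^\star|^2$ is a Lyapunov function [3]. If they are different but constant, one can add a multiple of $|x-x^\star|^2$ to $\sum_i|u_i-u_i^\star|^2/\alpha_i$. Neither argument covers (3). Each channel can wait until its own signal $v_i$ peaks, and the vector of these peaks can be $\sqrt N$ times longer than $v$ ever is.

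We therefore work with cost values. Each channel compares its input with a lagged copy of that input, as in the following lemma, where we drop the channel index.

**Lemma 2.** *Let $\rho$ be continuously differentiable and $\mu$-strongly convex, $v$ a locally absolutely continuous signal, $\alpha\ge0$ locally integrable, and $\lambda>0$. Suppose that*

$$\dot u=-\alpha q,\quad q=\nabla\rho(u)+v,\qquad\dot z=\lambda p,\quad p=u-z .$$

*Then $W:=\max\{\rho(z),\ \rho(u)+v^\top p+\tfrac\mu2|p|^2\}$ satisfies*

$$\dot W+v^\top\dot z\le-\lambda\mu|p|^2+|p|\,|\dot v|.\tag{4}$$

*Proof.* Call the two entries of the maximum $W^z$ and $W^u$. Both, and hence $W$, are locally absolutely continuous. Wherever all three are differentiable, $\dot W$ equals the derivative of any entry attaining the maximum. Strong convexity, applied at $z$ and at $u$, gives

$$(\nabla\rho(z)+v)^\top p+\mu|p|^2\ \le\ W^u-W^z\ \le\ q^\top p.$$

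If $W^u\le W^z$, the left inequality yields

$$\dot W+v^\top\dot z=\lambda(\nabla\rho(z)+v)^\top p\le-\lambda\mu|p|^2 .$$

If $W^u>W^z$, the right inequality yields $q^\top p>0$, and

$$\dot W+v^\top\dot z=(q+\mu p)^\top\dot u-\lambda\mu|p|^2+\dot v^\top p .$$

The first term on the right equals $-\alpha(|q|^2+\mu q^\top p)\le0$. ∎

The gain does not appear in (4), so these inequalities can be added over the channels. For example, let $\dot x=\lambda(u-x)$, so that $v=\nabla\Psi(x)$. Taking $z=x$ leads to

$$V(x,u)=\Psi(x)-\tilde\Phi(u^\star)+\sum_i\max\Big\{\rho_i(x_i),\ \rho_i(u_i)+v_i^\top(u_i-x_i)+\tfrac\mu2|u_i-x_i|^2\Big\}.$$

Since $|\dot v|\le\lambda\ell|u-x|$, Lemma 2 gives

$$\dot V\le-\lambda(\mu-\ell)|u-x|^2$$

for all gains. Choosing the first entry in every maximum produces the optimality gap at $x$. Choosing the second produces the usual quadratic upper model of the gap at $u$. So, for $\mu>\ell$, the function $V$ dominates both gaps.

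For other plants, $z$ is an auxiliary signal used only in the analysis, like the state of a dynamic multiplier [12].

### 3.2. Main result

Let $\theta$ be the smallest number such that

$$|f(s(z),u)-\lambda\nabla s(z)(u-z)|\le\theta\ell_f|u-z|\qquad\text{for all }u,z.\tag{5}$$

It measures how far the plant is from a first-order lag. Assumption 1 implies $\theta\le2$. For $f=Ax+Bu+w$, with $w$ constant, $\theta=|(I+\lambda A^{-1})B|/\ell_f$.

**Theorem 1.** *Let Assumptions 1–3 hold. If*

$$\mu>\ell\,\big(1+(1+\kappa)\theta\big),\tag{6}$$

*then the closed loop (1), (3) is uniformly exponentially stable.*

We first show that it suffices to bound the distance of the plant from steady state. Let

$$E:=\tilde\Phi(u(0))-\tilde\Phi(u^\star)+|x(0)-s(u(0))|^2 .$$

**Lemma 3.** *Let Assumptions 1–3 hold, and let $\nabla\Psi$ be $\ell_0$-Lipschitz with $\ell_0<\mu$. Suppose there is a constant $K$ such that, for all gains and initial states,*

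$$\|x-s(u)\|_2^2\le KE.\tag{7}$$

*Then the closed loop is uniformly exponentially stable.*

*Proof.* Let $R^2=E+|\omega(0)-\omega^\star|^2$. Since $|\dot v|\le\ell_v\kappa\lambda|x-s(u)|$, we have $\|\dot v\|_2=O(R)$.

Let $b_i$ minimize $\rho_i(\cdot)+v_i^\top(\cdot)$. It is a $1/\mu$-Lipschitz function of $v_i$, and $b=u^\star$ when $x=x^\star$. Strong convexity gives $q_i^\top(u_i-b_i)\ge\mu|u_i-b_i|^2$. Thus Lemma 1 applies to $u_i-b_i$, with $a=\mu\alpha_i$ and $c=|\dot v_i|/\mu$. By Assumption 3, its norm bounds hold with $a=\mu\underline\alpha$, up to the factor $e^{\mu\underline\alpha T_0}$. Squaring and summing over $i$ gives

$$\|u-b\|_2+\|u-b\|_\infty=O(R).$$

Next, $\mu|b-u^\star|\le\ell_v|x-s(u)|+\ell_0|u-u^\star|$, so

$$(\mu-\ell_0)|u-u^\star|\le\mu|u-b|+\ell_v|x-s(u)| .$$

Hence $\|u-u^\star\|_2=O(R)$. Lemma 1 then bounds both norms of $x-x^\star$ by $O(R)$. Finally, $|u-u^\star|\le|u-b|+\ell_v|x-x^\star|/\mu$. We conclude that

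$$\|\omega-\omega^\star\|_\infty^2+\|\omega-\omega^\star\|_2^2=O(R^2).\tag{8}$$

We finish with Datko's argument [13]. Because $\nabla\tilde\Phi$ is Lipschitz and vanishes at $u^\star$, the right side of (8) is at most $K'|\omega(0)-\omega^\star|^2$ for a constant $K'$. The same bound holds from every initial time. Therefore

$$t\,|\omega(t)-\omega^\star|^2\le K'\int_0^t|\omega-\omega^\star|^2\le K'^2|\omega(0)-\omega^\star|^2 .$$

The error is thus at least halved every $4K'^2$ time units, and (8) bounds it in between. ∎

*Proof of Theorem 1.* Let $\dot z=\lambda p$, with $p=u-z$ and $z(0)=u(0)$, and set $e=x-s(z)$. With $W_i$ from Lemma 2, define

$$V=\Psi(z)+\sum_iW_i-\tilde\Phi(u^\star).$$

Then $V\ge\tilde\Phi(z)-\tilde\Phi(u^\star)\ge0$ and $V(0)\le E$. Summing (4) and using the Cauchy–Schwarz inequality,

$$\dot V\le(\nabla\Psi(z)-v)^\top\dot z-\lambda\mu|p|^2+|p|\,|\dot v| .$$

Assumption 2 gives $|\nabla\Psi(z)-v|\le\ell_v|e|$. Since $f(s(z),z)=0$, we also have $|\dot v|\le\ell_v(\kappa\lambda|e|+\ell_f|p|)$. Thus

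$$\dot V\le-\lambda(\mu-\ell)|p|^2+\lambda\ell_v(1+\kappa)|e|\,|p|.\tag{9}$$

Moreover,

$$\dot e=\big[f(x,u)-f(s(z),u)\big]+\big[f(s(z),u)-\lambda\nabla s(z)p\big].$$

By Assumption 1 and (5), $e^\top\dot e\le-\lambda|e|^2+\theta\ell_f|p||e|$. On any interval $[0,T]$, Lemma 1 gives

$$\|e\|_2\le|e(0)|/\sqrt{2\lambda}+\theta\ell_f\|p\|_2/\lambda .$$

Integrating (9) over this interval, we obtain

$$\lambda\big(\mu-\ell-\ell(1+\kappa)\theta\big)\|p\|_2^2\le E+\ell_v(1+\kappa)\sqrt{\lambda E/2}\;\|p\|_2 .$$

By (6), $\|p\|_2$ and $\|e\|_2$ are $O(\sqrt E)$, uniformly in $T$. Since $|x-s(u)|\le|e|+\ell_f|p|/\lambda$, the bound (7) holds, and Lemma 3 applies. ∎

**Corollary 1.** *Let Assumptions 1–3 hold with $f(x,u)=-\lambda x+Bu+w$. If $\mu>\ell$, the closed loop is uniformly exponentially stable.*

*Proof.* In this case $\theta=0$. ∎

For these plants, uncoordinated gains need no more regularization than the condition of [3] already asks for. A moderate spread of actuator time constants costs little.

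**Corollary 2.** *Let Assumptions 1–3 hold for the plant $\dot x_i=\lambda_i(u_i-x_i)$, with $\lambda\le\lambda_i\le\kappa\lambda$. The closed loop is uniformly exponentially stable if*

$$\mu>\frac{1+\kappa}{2\sqrt\kappa}\,\ell_v .$$

*Proof.* Let $\Gamma=\operatorname{diag}(\lambda_iI)$, and repeat the proof of Theorem 1 with $\dot z=\Gamma p$. Now $\dot e=-\Gamma e$ and $\dot x=\Gamma(p-e)$, so

$$\dot V\le-\mu p^\top\Gamma p+\ell_v|p||\Gamma p|+2\kappa\lambda\ell_v|e||p| .$$

From $(\Gamma-\lambda I)(\kappa\lambda I-\Gamma)\succeq0$ we get Kantorovich's inequality,

$$(1+\kappa)\lambda\,p^\top\Gamma p\ge|\Gamma p|^2+\kappa\lambda^2|p|^2\ge2\sqrt\kappa\,\lambda|p||\Gamma p| .$$

Integration gives (7) as before, and Lemma 3 applies with $\ell_0=\ell_v$. ∎

For instance, if the time constants differ by a factor of at most four, $\mu>1.25\,\ell_v$ suffices for any number of channels.

### 3.3. On the dependence on stiffness

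The right side of (6) can grow linearly in $\kappa$. This is because Lemma 2 examines the input on a single timescale. Using all timescales reduces the growth to a logarithm, at the price of a larger constant.

**Theorem 2.** *Let Assumptions 1–3 hold. If*

$$\mu\ge24\,\ell\,(7+\log_2\kappa),\tag{10}$$

*then the closed loop (1), (3) is uniformly exponentially stable.*

The next lemma takes the place of Lemma 2. It says that a channel can move far only if its signal $v_i$ changes or if it dissipates cost.

**Lemma 4.** *On an interval $[t_0,t_1]$, let $D_i=-\int_{t_0}^{t_1}q_i^\top\dot u_i$, and let $o_i$ be the diameter of the range of $v_i$. Then*

$$|u_i(t_1)-u_i(t_0)|\le o_i/\mu+\sqrt{8D_i/\mu}.$$

*Proof.* Fix $\varepsilon>0$. Since $-q_i^\top\dot u_i\ge|q_i||\dot u_i|$, the length traveled by $u_i$ while $|q_i|>\varepsilon$ is at most $D_i/\varepsilon$. If $|q_i|\le\varepsilon$ at some time, let $t'$ and $t''$ be the first and last such times. Strong convexity gives $\mu|u_i(t'')-u_i(t')|\le2\varepsilon+o_i$. In either case,

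$$|u_i(t_1)-u_i(t_0)|\le D_i/\varepsilon+(2\varepsilon+o_i)/\mu .$$

Take the infimum over $\varepsilon$. ∎

*Proof of Theorem 2.* We prove (7) for all nonnegative, locally integrable gains. Rescale time so that $\lambda=1$, which leaves $\ell$ and $\kappa$ unchanged. By causality, it suffices to treat gains that vanish after a time $T$, with a bound independent of $T$. Extend $x$ and $u$ to negative times by their initial values.

Let $f_0=f(x(0),u(0))$. Assumption 1 gives

$$|x(0)-s(u(0))|\le|f_0|\le\kappa\sqrt E .$$

For a signal $\xi$ and $\tau>0$, define

$$\Delta_\tau(\xi)=\tau^{-1/2}\|\xi-\xi(\cdot-\tau)\|_2,\qquad S=\frac{|f_0|}{\ell_f}+\sup_{0<\tau\le1}\Delta_\tau(u).$$

The number $S$ is finite, because $\Delta_\tau(u)\le\int_0^T|\dot u|$. Splitting a shift $\sigma>0$ into $\lceil\sigma\rceil$ equal parts gives

$$\|u-u(\cdot-\sigma)\|_2\le\sqrt{\sigma(1+\sigma)}\;(S-|f_0|/\ell_f).\tag{11}$$

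We also set $\phi(\tau)=\min\{1,2\kappa\sqrt\tau\}$ and $\Lambda=\sum_{k\ge1}\phi(2^{-k})$. At most $2+2\log_2\kappa$ terms of this sum equal one, and the others add up to less than $4$. Hence (10) implies

$$\ell(\Lambda+7)/\mu\le1/12.\tag{12}$$

*Step 1: the plant.* Let $\tau\le1$. Lemma 1 applies to $x-x(\cdot-\tau)$ with $a=1$ and

$$c=\ell_f|u-u(\cdot-\tau)|+|f_0|\,1_{[0,\tau]} .$$

It gives $\Delta_\tau(x)\le\ell_fS$. Next, fix $t\ge0$ and compare $x$ on $[0,t]$ with the constant solution $s(u(t))$. Lemma 1 and the Lipschitz bound on $s$ give

$$|x(t)-s(u(t))|\le e^{-t}|f_0|+\ell_f\int_0^\infty e^{-\sigma}|u(t)-u(t-\sigma)|\,d\sigma .$$

By (11) and Minkowski's inequality,

$$\|x-s(u)\|_2\le2\ell_fS.\tag{13}$$

Therefore $\Delta_\tau(x)\le\sqrt\tau\,\|\dot x\|_2\le2\kappa\sqrt\tau\,\ell_fS$. The two bounds on $\Delta_\tau(x)$ yield

$$\Delta_\tau(v)\le\ell S\phi(\tau),\qquad0<\tau\le1.\tag{14}$$

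*Step 2: the controller.* Let $D=-\int_0^Tq^\top\dot u\ge0$, and let $o_i(t)$ be the diameter of the range of $v_i$ on $[t-\tau,t]$. We bound $o_i$ by Kolmogorov's chaining argument. Split this window into $2^j$ equal intervals, and let $\chi_{ij}(t)$ be the largest norm of the increment of $v_i$ across one of them. Binary expansion and continuity give $o_i\le2\sum_{j\ge1}\chi_{ij}$. Bounding the largest square by the sum of squares,

$$\sum_i\|\chi_{ij}\|_2^2\le\tau\,\Delta_{\tau2^{-j}}(v)^2 .$$

By (14) and Minkowski's inequality, $(\sum_i\|o_i\|_2^2)^{1/2}\le2\sqrt\tau\,\ell\Lambda S$.

Now apply Lemma 4 on each window. The window dissipations, summed over $i$ and integrated over $t$, equal $\tau D$. Taking $L^2$ norms, dividing by $\sqrt\tau$, and taking the supremum over $\tau\le1$, we obtain

$$S\le|f_0|/\ell_f+2\ell\Lambda S/\mu+\sqrt{8D/\mu}.\tag{15}$$

*Step 3: the cost.* Let $\dot z=\kappa p$, with $p=u-z$ and $z=u(0)$ for $t\le0$. Then

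$$p=\int_0^\infty\kappa e^{-\kappa\sigma}\big(u-u(\cdot-\sigma)\big)\,d\sigma .$$

By (11) and Jensen's inequality, $\|p\|_2^2\le(\kappa^{-1}+2\kappa^{-2})S^2\le3S^2/\kappa$. Since $z$ is an average of shifts of $u$,

$$\Delta_\tau(z)\le\min\{S,\ \sqrt\tau\,\kappa\|p\|_2\}\le S\phi(\tau).$$

Together with (13) and (14), this shows that $r:=v(x)-\nabla\Psi(z)$ satisfies

$$\|r\|_2\le4\ell S,\qquad\Delta_\tau(r)\le2\ell S\phi(\tau).\tag{16}$$

In the definition of $D$, write $v=\nabla\Psi(z)+r$, and use $\dot u=\dot z+\dot p$ in the term containing $\nabla\Psi(z)$. As $p(0)=0$ and $p(t)\to0$, integration by parts gives

$$D=\tilde\Phi(u(0))-\tilde\Phi(u(T))+\int_0^\infty p^\top\tfrac{d}{dt}\nabla\Psi(z)-\int_0^\infty r^\top\dot u .$$

The first integral is at most $\ell\kappa\|p\|_2^2\le3\ell S^2$.

For the second we use a dyadic decomposition, as in Young's integration theory [14]. Let $w_\tau=(u-u(\cdot-\tau))/\tau$. Then $w_\tau-w_{2\tau}=\frac12(w_\tau-w_\tau(\cdot-\tau))$. Moving the shift onto $r$ gives

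$$\Big|\int r^\top(w_\tau-w_{2\tau})\Big|\le\tfrac12\Delta_\tau(r)\Delta_\tau(u)\le\ell S^2\phi(\tau).$$

Also $|\int r^\top w_1|\le4\ell S^2$ by (16). Since $r$ is bounded and $w_\tau\to\dot u$ in $L^1$, summing over $\tau=2^{-k}$, $k\ge1$, yields $|\int r^\top\dot u|\le(\Lambda+4)\ell S^2$. Thus

$$D\le E+(\Lambda+7)\ell S^2.\tag{17}$$

*Step 4: closing the loop.* Substituting (17) into (15) and using (12),

$$S\le|f_0|/\ell_f+\sqrt{8E/\mu}+\big(\tfrac16+\sqrt{2/3}\big)S .$$

The last coefficient is less than $0.99$, so $S=O(\sqrt E)$. Now (13) gives (7), and Lemma 3 completes the proof. ∎

## 4. Input constraints

Suppose that $u_i$ must lie in a nonempty closed convex set $\mathcal U_i$, and let $u^\star$ now minimize $\tilde\Phi$ over $\mathcal U=\prod_i\mathcal U_i$. We use the projected controller of [3], with one gain per channel:

$$\dot u_i=\alpha_i(t)\big(\operatorname{proj}_{\mathcal U_i}(u_i-\beta q_i)-u_i\big),\qquad0<\beta\le1/L.\tag{18}$$

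**Corollary 3.** *Let the hypotheses of Theorem 1, Corollary 2, or Theorem 2 hold. Under (1), (18), the set of states with $u\in\mathcal U$ is forward invariant. On this set, $\omega^\star$ is globally asymptotically stable, uniformly over the gains in Assumption 3.*

*Proof.* If $u(0)\in\mathcal U$, then $u_i(t)$ is a weighted average of points of $\mathcal U_i$. So $u$ stays in $\mathcal U$, and so do the filtered signals $z$. In particular, the optimality gaps used above remain nonnegative.

Drop the channel index and write (18) as $\dot u=-\alpha\beta\bar q$, where $\bar q=(u-\operatorname{proj}(u-\beta q))/\beta$. The variational inequality of the projection states that $(\bar q-q)^\top(\zeta-u+\beta\bar q)\le0$ for every feasible $\zeta$. Choosing $\zeta=u$ and $\zeta=z$ gives, respectively,

$$q^\top\bar q\ge|\bar q|^2,\qquad(q+\mu p)^\top\bar q\ge(1-\beta\mu)\,q^\top\bar q+\mu\,q^\top p.\tag{19}$$

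The projection is nonexpansive, and $u\mapsto u-\beta\nabla\rho(u)$ is $(1-\beta\mu)$-Lipschitz. So, for any two pairs $(u,v)$ and $(u',v')$,

$$(\bar q-\bar q')^\top(u-u')\ge\mu|u-u'|^2-|u-u'||v-v'|.\tag{20}$$

The form of the controller was used only in Lemmas 2–4. By (19), $q^\top p>0$ implies $(q+\mu p)^\top\dot u\le0$, so Lemma 2 holds. Lemma 4 holds with the threshold $\varepsilon$ applied to $|\bar q|$, using $-q^\top\dot u\ge|\bar q||\dot u|$ and (20). In Lemma 3, let $b_i$ be the minimizer over $\mathcal U_i$. Then $\bar q_i$ vanishes at $(b_i,v_i)$, and (20) supplies the estimates leading to (8).

The one difference is that $\nabla\tilde\Phi(u^\star)$ need not vanish. With $d=|\omega(0)-\omega^\star|$, the right side of (8) becomes $K'(d+d^2)$, where $K'$ now also depends on $|\nabla\tilde\Phi(u^\star)|$. This proves uniform stability and boundedness. Furthermore, some $\sigma\in[0,t]$ satisfies $|\omega(\sigma)-\omega^\star|^2\le K'(d+d^2)/t$. Applying (8) from time $\sigma$ proves uniform convergence. ∎

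## 5. Examples

In this section all channels are scalar and $\rho_i(u_i)=\frac\mu2u_i^2$.

We construct periodic orbits as follows. Choose a continuous, piecewise linear, periodic input in which every channel moves, and let $x$ be the periodic response of the plant. Suppose that, whenever $\dot u_i\ne0$, the signal $q_i$ has the opposite sign and is bounded away from zero. Set $\alpha_i=-\dot u_i/q_i$ at those times and $\alpha_i=0$ otherwise. These gains are bounded and periodic, they satisfy Assumption 3, and $(x,u)$ solves (1), (3).

### 5.1. First-order plants

Let $\dot x=u-x$, $y=x$ and $\psi(y)=\frac12y^\top Qy$, with $0\preceq Q\preceq I$. We can take $\ell=1$, so Corollary 1 applies whenever $\mu>1$.

**Proposition 1.**

*(i) If $N=1$, $Q=1$ and $0<\mu<1$, some gain satisfying Assumption 3 produces a nonconstant periodic orbit.*

*(ii) Let $N\ge4$ be a power of two. Let $Q=(I+H)/2$, where $H$ is a symmetric orthogonal matrix with entries $\pm N^{-1/2}$. Suppose that*

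$$\max\{V_0(x),V_1(u_1),\dots,V_N(u_N)\}$$

*is nonincreasing for all constant positive gains, with each $V_j$ continuous, positive definite and radially unbounded. Then $\mu\ge\sqrt N/2$.*

*Proof.* (i) Hold $u=1$ for a time $T$, move it linearly to $-1$ in a time $\delta$, and repeat with alternating signs. During the descent, $x\ge1-2e^{-T}-2\delta$. This exceeds $\mu$ for large $T$ and small $\delta$, so $q=\mu u+x$ is positive, as required. The ascent is symmetric.

(ii) The unit sublevel set is a compact invariant product $X\times\prod_iU_i$. Let $\underline u_i<0<\overline u_i$ be the smallest and largest points of $U_i$. By continuous dependence, the product is also invariant for zero gains. In that case $x\to u$, so $X\supseteq\prod_iU_i$.

Invariance for positive gains requires, for all $x,x'\in X$,

$$\mu\overline u_i+(Qx)_i\ge0,\qquad\mu\underline u_i+(Qx')_i\le0 .$$

Subtracting, and choosing $x,x'$ as suitable opposite vertices, gives

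$$\mu(\overline u_i-\underline u_i)\ge\sum_j|Q_{ij}|(\overline u_j-\underline u_j).$$

Now sum over $i$, and use $\sum_i|Q_{ij}|\ge\frac{\sqrt N}2+\frac12-\frac1{\sqrt N}\ge\frac{\sqrt N}2$. ∎

### 5.2. A stiff linear plant

The next example shows that $\mu>\ell$ is not sufficient in general, and that the order of (10) is optimal. It uses a discrete Hilbert transform. Logarithms of the same origin appear in the analysis of Gauss–Seidel methods through triangular truncation [15, 16].

**Proposition 2.** *Let $\psi(y)=\frac12|y|^2$. For every even $N\ge4$, there is a linear plant with $h(u)=u$ that satisfies Assumptions 1 and 2 with $v=y$, $\ell\le2.1$ and $\kappa=4N^2$, and has the following property. If*

$$0<\mu\le\tfrac2\pi\ln N-7=\tfrac1\pi\ln(\kappa/4)-7,$$

*then some gains satisfying Assumption 3 produce a nonconstant periodic orbit.*

*Proof.* Index the channels by $0,\dots,N-1$. Let $\mathbf e_j$ be the unit vectors and $\mathbf 1$ their sum. Define the signed shift $P$ by $P\mathbf e_j=\mathbf e_{j+1}$ for $j<N-1$ and $P\mathbf e_{N-1}=-\mathbf e_0$. Its eigenvalues are $e^{\mathrm i\vartheta}$, where $\vartheta$ runs over the odd multiples of $\pi/N$ in $(-\pi,\pi)$.

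Set $\delta=N^{-2}$. Let $\Omega$ and $M$ have the same eigenvectors as $P$, with eigenvalues $\mathrm i\vartheta/\delta$ and $-\mathrm i\operatorname{sgn}(\vartheta)e^{\mathrm i\vartheta/2}$, respectively. Then $\Omega$ is real and skew-symmetric, with singular values in $[\pi N,\pi N^2]$ and $e^{\delta\Omega}=P$. The matrix $M$ is real and orthogonal. With $\varphi_j=\pi(j+\frac12)/N$, Fourier inversion gives

$$M=\sum_{j=0}^{N-1}m_jP^{-j},\qquad m_j=\frac2N\sum_{k=1}^{N/2}\sin\big((2k-1)\varphi_j\big)=\frac1{N\sin\varphi_j}.$$

Consequently,

$$\mathbf e_0^\top M\mathbf 1=\sum_{j=0}^{N-1}m_j\ge\frac2\pi\sum_{j=0}^{N/2-1}\frac1{j+1/2}>\frac2\pi\ln N.\tag{21}$$

With $F=I-M(I-\Omega)^{-1}$, consider the plant

$$\dot\xi=(\Omega-I)\xi+u,\qquad\dot\eta=-\eta+u,\qquad y=M\xi+F\eta .$$

It has $h(u)=u$ and $|F|\le1+1/(\pi N)\le1.08$. The assumptions hold with $\lambda=1$, $\kappa=4N^2$, $\ell_f=\sqrt2$ and $\ell_v=1.48$.

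Let $u(t)=\mathbf 1-2(t/\delta)\mathbf e_0$ on $[0,\delta]$, and extend it by $u(t+\delta)=Pu(t)$. This input is continuous and periodic, and the channels change sign one at a time. Its periodic response satisfies $y(t+\delta)=Py(t)$, since all the matrices commute. It is therefore enough to check that $y_0>\mu$ on $[0,\delta]$.

On this interval, $|e^{\mathrm i\vartheta t/\delta}-1|\le|e^{\mathrm i\vartheta}-1|$, so $|e^{t\Omega}\mathbf 1-\mathbf 1|\le|P\mathbf 1-\mathbf 1|=2$. Thus $|u(t)-e^{t\Omega}\mathbf 1|\le4$ on $[0,\delta]$, and by the shift symmetry for all $t$. From

$$\xi(t)=\int_0^\infty e^{-\sigma}e^{\sigma\Omega}u(t-\sigma)\,d\sigma$$

we get $|\xi(t)-e^{t\Omega}\mathbf 1|\le4$. Hence $|\xi(t)-\mathbf 1|\le6$ on $[0,\delta]$.

Finally, $\eta(t+N\delta)=-\eta(t)$ and $|\dot\eta|\le2\sqrt N$. So $|\eta|\le N^{-1/2}$ and $|F\eta|<1$. By (21), $y_0>\frac2\pi\ln N-7\ge\mu$ on $[0,\delta]$. ∎

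The same matrix shows why $v\circ s$ must be a gradient in Assumption 2. Take $\dot x=u-x$ and $v(x)=Mx$, so that $\theta=0$ and $\ell=1$. Use the same sequence of sign changes, with each change short and followed by a long pause. Then $x$ is arbitrarily close to $\mathbf 1$ while channel $0$ descends, and (21) yields a periodic orbit for every $0<\mu\le\frac2\pi\ln N$. Corollary 1 therefore cannot follow from the Lipschitz bounds alone.

## 6. Conclusion and research directions

Under Assumptions 1–3, the regularization that makes OFO stable for uncoordinated gains need not grow with the number of channels. For first-order plants with a single time constant, the condition of [3] suffices as it stands. For stiff plants, the worst-case requirement grows logarithmically with the stiffness.

Theorem 2 and Proposition 2 agree in order, but their constants are far apart. It would be useful to close this gap, and to characterize the plants for which $\mu>\ell$ suffices. Our proofs also do not cover communication delays, input costs that couple the channels, or a nonconstant sensitivity evaluated at the commanded input.
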